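# Hidden Loops: The Limits of a Gradient Test for Intersection Curves

Claude

*Autonomous unpublished manuscript*

**Abstract** Jüttler and Chalmovianský bound the one-sided Hausdorff distance from an approximating curve to the intersection curve $f=g=0$. Their hypothesis is a test on the lengths and the inner product of $\nabla f$ and $\nabla g$ in a domain. We ask whether, on a convex domain, the same test guarantees that every component of the intersection curve reaches the boundary. This is what a two-sided bound requires if the curve is traced from its boundary points.

We show that it does if one of the surfaces is a quadric, and that it can fail if one of them is a cubic. On a fixed convex polytope, the largest number of closed interior components, for polynomials of degree at most $m$ which pass the test, has the exact order $m^2$. The upper bound needs only one of the two functions to be a polynomial. The lower bound is attained by curves which avoid the boundary altogether, with gradients as close to orthogonal as desired.

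## 1 Introduction

A tracing method for the intersection curve $C$ of two surfaces $f=0$ and $g=0$ should guarantee two things: the output is close to $C$, and no part of $C$ has been missed. Jüttler and Chalmovianský [JC07, Theorem 1] provide the first guarantee. Suppose that

$$\|\nabla f\|\ge c,\qquad \|\nabla g\|\ge c,\qquad |\nabla f\cdot\nabla g|\le k<c^2 \tag{1}$$

on a domain $\Omega$, where $c>0$. If $f^2+g^2\le M^2$ along a curve in $\Omega$, then each point of that curve lies within $M/\sqrt{c^2-k}$ of $C\cup\partial\Omega$. For polynomials, they verify (1) by Bernstein–Bézier techniques on a tetrahedron.

Starting points on $\partial\Omega$ can be found by solving bivariate systems. The difficulty with the second guarantee therefore lies in components of $C\cap\Omega$ which do not meet $\partial\Omega$. We call them *hidden loops*. For a planar curve $f=0$ in a convex domain, the condition $\nabla f\neq\mathbf 0$ excludes them, since $f$ has an extremum inside each oval. One may hope that (1) does the same in space.

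Loop detection has a large literature, see [SM88, Hoh91, LMP08, BEH11]. The criteria used there compare normals at different points, or require the tangent field to have a positive component in a fixed direction. Condition (1) involves only one point at a time. In differential topology, it is known that smooth maps $\mathbb R^3\to\mathbb R^2$ without critical points can have closed fiber components [CGG88]. Following work of Watanabe and Miyoshi, Hector and Peralta-Salas [HP12] characterized the links which occur as fibers. We use their characterization and the parity argument behind it. These results concern linear independence of the gradients. They address neither the metric condition (1) nor the degrees of the surfaces.

The present paper determines what (1) implies about hidden loops in a convex domain.

- If $\deg f\le2$, there are none (Theorem 1). This covers all examples in [JC07].
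- If $\deg f=3$, a tetrahedron can contain one. Here $g$ can be a polynomial of degree at most 8, with $k/c^2$ arbitrarily small, or a smooth function with $k=0$ (Theorem 3).
- If $\deg f=m$, a tetrahedron contains fewer than $4m^2$ hidden loops, whatever $g$ is (Theorem 2). Without the test, their number can have the order $m^3$.
- The order $m^2$ is attained by polynomials of degree at most $m$ in every convex polytope, for every fixed positive bound on $k/c^2$ (Theorem 5).

The last result relies on a preconditioning which makes independent gradients almost orthogonal on the whole domain and leaves the curve unchanged (Theorem 4).

Section 2 fixes the notation and reduces the two-sided estimate to the question of hidden loops. Section 3 contains the upper bounds, Section 4 the cubic example, and Section 5 the lower bound. We close with some open problems.

## 2 Preliminaries

We introduce the test and treat the parts of the curve which reach the boundary.

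### 2.1 The gradient test

Throughout, $\Omega\subset\mathbb R^3$ is compact and convex, with non-empty interior $\Omega^\circ$. The functions $f,g$ are $C^3$ in a neighborhood of $\Omega$, and *smooth* means $C^\infty$. We write $F=(f,g)$, or $F=f+ig$ where convenient, and $C=F^{-1}(0)$. The pair *passes the test* with the constants $c,k$ if (1) holds on $\Omega$.

The gradients are linearly independent at all points of $\Omega$ if and only if there is a $\sigma>0$ such that

$$\|\alpha\nabla f+\beta\nabla g\|\ge\sigma\sqrt{\alpha^2+\beta^2}\quad\text{on }\Omega,\text{ for all }\alpha,\beta\in\mathbb R. \tag{2}$$

Since $2|\alpha\beta|\le\alpha^2+\beta^2$, the test implies (2) with $\sigma=\sqrt{c^2-k}$. Our upper bounds use only (2).

### 2.2 Branches and hidden loops

Under (2), $C$ is a one-dimensional manifold near $\Omega$. A *hidden loop* is a component of $C\cap\Omega$ which is contained in $\Omega^\circ$. Hidden loops are simple closed curves, they are finite in number, and they persist under $C^1$-small perturbations of $F$. A *branch* is the closure of a non-compact component of $C\cap\Omega^\circ$.

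For branches, the estimate of [JC07] is two-sided, provided that the approximating curve keeps a suitable distance from the boundary. The proof is the classical lifting argument, cf. [Waz47].

**Lemma 1** *Assume (2). Let $\mathbf x:[0,1]\to\Omega$ be continuous, with distinct end points in $C\cap\partial\Omega$, and suppose that*

$$\|F(\mathbf x(t))\|\le M\quad\text{and}\quad\|F(\mathbf x(t))\|<\sigma\operatorname{dist}(\mathbf x(t),\partial\Omega)\qquad(0<t<1).$$

*Then the end points are joined by a branch whose two-sided Hausdorff distance from $\mathbf x([0,1])$ is at most $M/\sigma$.*

*Proof* Let $J$ be the Jacobian of $F$. For $\mathbf p\in\Omega$ with $\|F(\mathbf p)\|<\sigma\operatorname{dist}(\mathbf p,\partial\Omega)$, solve

$$\dot{\mathbf y}=-\big[J^\top(JJ^\top)^{-1}\big](\mathbf y)\,F(\mathbf p),\qquad\mathbf y(0)=\mathbf p .$$

By (2), the speed is at most $\|F(\mathbf p)\|/\sigma$. Hence the solution stays in $\Omega^\circ$ for $0\le\tau\le1$, and $F(\mathbf y(\tau))=(1-\tau)F(\mathbf p)$. The point $\Pi(\mathbf p)=\mathbf y(1)\in C$ depends continuously on $\mathbf p$, and $\|\Pi(\mathbf p)-\mathbf p\|\le\|F(\mathbf p)\|/\sigma$.

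The path $\Pi(\mathbf x(t))$, $0<t<1$, lies in one component of $C\cap\Omega^\circ$ and tends to $\mathbf x(0)$ and $\mathbf x(1)$ at its ends. The closure of this component is therefore an arc with these end points, and the path covers its interior. $\square$

The set $C\cap\Omega$ is the union of $C\cap\partial\Omega$, the branches and the hidden loops. It remains to study the latter.

## 3 Upper bounds

In this section only $f$ is assumed to be a polynomial.

### 3.1 Quadrics

The following parity condition underlies the results on links in [HP12].

**Lemma 2** *Assume (2), and let $\gamma$ be a hidden loop. For small $\delta>0$, the curve $\gamma^-$ obtained by displacing $\gamma$ by $-\delta\nabla f$ has an odd linking number with $\gamma$.*

*Proof* Consider any simple closed regular curve with unit tangent $\mathbf t$ and a unit normal field $\mathbf n$, and let $\lambda$ be its linking number with its displacement along $\mathbf n$. The frames $(\mathbf t,\mathbf n,\mathbf t\times\mathbf n)$ represent the class $\lambda+1$ in $\pi_1(SO(3))=\mathbb Z/2$. Indeed, this holds for a circle with constant $\mathbf n$. Both quantities are unchanged modulo 2 by isotopies and crossing changes, and both change when a full twist is added to $\mathbf n$.

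Now let $\mathbf t$ and $\mathbf n$ be the normalizations of $\nabla f\times\nabla g$ and $-\nabla f$. These frames are defined on the whole convex set $\Omega$. Their class along $\gamma$ is thus trivial, and $\lambda$ is odd. $\square$

**Theorem 1** *If (2) holds and $f$ is a polynomial of degree at most 2, then there are no hidden loops.*

*Proof* After replacing $f$ by $-f$ if necessary, the Hessian of $f$ has two non-negative eigenvalues. In suitable Cartesian coordinates, $f$ is then convex on each plane $z=\text{const}$. Hence the horizontal slices of the open set $U=\{f<0\}$ are convex.

Every closed curve in $U$ is contractible in $U$. To see this, let $I$ be the interval of its $z$-values. Near each $z\in I$, a short vertical segment in $U$ selects one point in each slice. By convexity, a partition of unity combines these selections into a continuous selection over $I$. We move the curve horizontally onto the resulting arc and contract it there.

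If $\gamma$ were a hidden loop, then $\gamma^-\subset U$ and $\gamma\cap U=\emptyset$. The linking number would be zero, contradicting Lemma 2. $\square$

### 3.2 Surfaces of higher degree

We recall a result of Morse theory for a simple polytope $\Omega$, see [JJT00, Chapter 3]. A *critical point* of $f$ is a relatively interior point of a face, of dimension $0,\dots,3$, at which the restriction of $f$ to this face is stationary. It is *nondegenerate* if the Hessian of the restriction is regular and the point is not stationary on the affine hull of any larger face. Suppose that all critical points are nondegenerate and that $0$ is not a critical value. Then $\Omega\cap\{f\le0\}$ is homotopy equivalent to a cell complex with at most one cell for each critical point with $f<0$. The dimension of this cell is the index of the Hessian.

**Theorem 2** *Let $\Omega$ be a convex polytope with $\ell$ facets. If (2) holds and $f$ is a polynomial of degree $m$, then the number of hidden loops is at most*

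$$\ell(m-1)^2+(3\ell-6)(m-1). \tag{3}$$

*For a tetrahedron, this is less than $4m^2$.*

*Proof* We first make two small perturbations, which preserve the independence of the gradients and the existing hidden loops. By moving the facets outwards, we make $\Omega$ simple, so that it has $3\ell-6$ edges. By adding a generic affine function to $f$, we make all critical points nondegenerate and all critical values non-zero (Sard's theorem). Then $S=\Omega\cap\{f=0\}$ is a compact surface whose boundary lies in $\partial\Omega$.

We use homology with coefficients in $\mathbb Z/2$. The hidden loops are linearly independent in $H_1(S)$. Otherwise some of them would form the entire boundary of a compact subsurface $S'\subset S\setminus\partial S$. As $g$ vanishes on $\partial S'$, its restriction to $S'$ would have an interior extremum. There $\nabla g$ would be parallel to $\nabla f$, contrary to (2).

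Let $\Omega^\pm=\Omega\cap\{\pm f\ge0\}$. Since $\Omega$ is contractible, the Mayer–Vietoris sequence gives

$$H_1(S)\cong H_1(\Omega^+)\oplus H_1(\Omega^-).$$

We apply Morse theory to $f$ and $-f$. There are no critical points in $\Omega^\circ$, and vertices contribute only $0$-cells. Hence $\dim H_1(S)$ is at most the number of critical points on facets and edges. By Bézout's theorem, there are at most $(m-1)^2$ on each facet and at most $m-1$ on each edge. $\square$

*Remark 1* Regularity of $C$ alone does not suffice. With the Chebyshev polynomial $T_m$, let $f=T_m(x)+T_m(y)+T_m(z)-5/2$ and $g=T_m'(z)$. The curve $C$ is regular. It has an oval around each point of $(-1,1)^3$ where $T_m(x)=T_m(y)=T_m(z)=1$, and there are about $m^3/8$ such points.

## 4 A hidden loop on a cubic surface

We show that Theorem 1 does not extend to degree 3, even under the stronger hypothesis (1).

Let $\varepsilon=1/30$, $\xi=\varepsilon(x+y)$ and $s=\xi^2+y^2$. We define two polynomials in $x,y$,

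$$P=(s-1)(x-2y),\qquad R=\xi A(s)+yB(s),$$

where

$$A(s)=2(s-1)^2,\qquad B(s)=-\varepsilon(3s+1)(s-1)(5s-1).$$

Let $\partial_1,\partial_2$ denote the partial derivatives in the coordinates $(\xi,y)$. Then

$$\nabla P\cdot\nabla R=\varepsilon(P_x+P_y)\,\partial_1R+P_y\,\partial_2R. \tag{4}$$

On the line $y=0$ we have

$$P_x=3s-1,\quad P_y=2,\quad\partial_1R=A+2sA'=2(s-1)(5s-1),\quad\partial_2R=B,$$

so that (4) vanishes there. Hence $Q=-(\nabla P\cdot\nabla R)/y$ is a polynomial, of degree at most 7. We set

$$f=P+yz,\qquad g=R+zQ. \tag{5}$$

The polynomial $f$ is cubic, $\deg g\le 8$, and both vanish on the ellipse $\gamma=\{s=1,\ z=0\}$.

**Lemma 3** *The gradients of the polynomials (5) are non-zero and orthogonal at all points of the plane $z=0$.*

*Proof* On this plane, $\nabla f=(P_x,P_y,y)$ and $\nabla g=(R_x,R_y,Q)$. They are orthogonal by the definition of $Q$. The first one does not vanish, as $P_y=2$ for $y=0$. It remains to show that $Q\ne0$ at the critical points of $R$. These satisfy

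$$(A,B)=\lambda\,(\xi,y),\qquad\text{where }\lambda=-2(\xi A'+yB'). \tag{6}$$

If $s=1$, then $A=B=A'=0$ and $B'=-16\varepsilon$, so (6) gives $y=0$.

If $s\neq1$, then $A\neq0$ and thus $\lambda\ne0$. From (6) we get $A^2+B^2=\lambda^2s$ and $\lambda^2=-2(AA'+BB')$. Therefore

$$0=A(A+2sA')+B(B+2sB')=(s-1)(5s-1)\big[4(s-1)^2+\varepsilon^2(3s+1)D(s)\big],$$

with $D(s)=105s^3-65s^2-9s+1$. The bracket is positive for all $s\ge0$. For $s\ge3/4$ this follows from $105s^2-65s-9>0$. For $0\le s\le3/4$, its first term is at least $1/4$ and its second term is at least $-141\varepsilon^2>-1/4$. Consequently $s=1/5$. Then $B=0$, and again $y=0$.

At these critical points, differentiating (4) gives

$$Q=-\partial_2(\nabla P\cdot\nabla R)=-2\xi\big[\varepsilon(3s+1)B'+2A'\big].$$

Here $\xi\neq0$. The bracket equals $-64\varepsilon^2$ for $s=1$ and $\frac{256}{25}\varepsilon^2-\frac{32}5$ for $s=1/5$. Neither value is zero. $\square$

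**Theorem 3** *Let $f$ and $g$ be given by (5).*

*(a) For each $\eta\in(0,1)$ there is a tetrahedron on which $(f,g)$ passes the test with $k\le\eta c^2$ and has a hidden loop.*

*(b) There are a tetrahedron and a smooth function $g^*$ on a neighborhood of it, such that $(f,g^*)$ passes the test with $k=0$ and has a hidden loop.*

*Proof* Fix a triangle $\Delta\subset\mathbb R^2$ such that the interior of $\frac12\Delta$ contains the ellipse. For $0<\tau\le1$, let $\Omega_\tau$ be the tetrahedron with base $\Delta\times\{-\tau\}$ and apex $(0,0,\tau)$. It contains a tube around $\gamma$ whose radius is proportional to $\tau$. By Lemma 3, for $\tau\to0$ the lengths of the gradients on $\Omega_\tau$ have a fixed positive lower bound, while their inner product is $O(\tau)$. This proves (a).

For (b), we modify $g$ so that it becomes constant along the trajectories of $X=\nabla f=(P_x,P_y+z,y)$. Let $\varphi_t$ be the flow of $X$, and let $\Lambda\ge1$ bound $\|X\|$ within distance 1 of $\Delta\times\{0\}$. We take a small $\delta>0$ and $\tau=\delta^2/(200\Lambda)$. All implied constants are independent of $\delta$. We will use

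$$g(\varphi_t(\mathbf p))-g(\mathbf p)=\int_0^t(X\cdot\nabla g)(\varphi_{t'}(\mathbf p))\,dt', \tag{7}$$

where the polynomial $X\cdot\nabla g$ is divisible by $z$, by Lemma 3.

*Near the $x$-axis.* Here $\dot y$ is close to 2. Hence the trajectories reach the plane $y=0$ at a time $t_1=O(|y|)$, which depends smoothly on the starting point. The function $g_1=g\circ\varphi_{t_1}$ is constant along trajectories. If the starting point has $z=0$, then $z=O(y^2)$ on the way, because $\dot z=y$. By (7), $(g_1-g)(x,y,0)$ is $O(|y|^3)$, so it is $y^3$ times a smooth function. Choose a smooth $\chi$ with support in $[-1,1]$ and $\chi=1$ on $[-\frac12,\frac12]$. Then

$$\psi(x,y)=\chi(y/\delta)\,(g_1-g)(x,y,0)$$

satisfies $\psi=O(\delta^3)$ and $\nabla\psi=O(\delta^2)$.

*Away from the $x$-axis.* Consider a point of $\Omega_\tau$ with $|y|>\delta/4$. For $|t|\le\delta/(16\Lambda)$, its $y$-coordinate moves by at most $\delta/16$, so $|\dot z|\ge\delta/8$. Since $\tau<\delta^2/(128\Lambda)$, the trajectory crosses $z=0$ at exactly one time $t_0$ in this interval. This time is smooth, with $\nabla t_0=O(1/\delta)$. The function $g_0=(g+\psi)\circ\varphi_{t_0}$ is locally constant along trajectories.

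If $\delta/4<|y|<\delta/3$, the crossing point has $|y|<\delta/2$, and there $g+\psi=g_1$. Hence $g_0=g_1$ on this overlap. We define $g^*=g_1$ for $|y|<\delta/3$ and $g^*=g_0$ for $|y|>\delta/4$. This function is smooth near $\Omega_\tau$, and $\nabla f\cdot\nabla g^*=0$.

In both cases $t_j=O(\delta)$, $\nabla t_j=O(1/\delta)$, and $z=O(\delta^2)$ along the piece of trajectory used. Equation (7), its derivative and the bounds for $\psi$ give

$$g^*-g=O(\delta^3),\qquad\nabla g^*-\nabla g=O(\delta)\qquad\text{on }\Omega_\tau .$$

For small $\delta$, the test therefore holds with $k=0$. The tube around $\gamma$ has a radius of order $\delta^2$, which is large compared with $\delta^3$. By the inverse function theorem, each of its normal discs contains exactly one zero of $(f,g^*)$, at distance $O(\delta^3)$ from $\gamma$. These zeros form a hidden loop. $\square$

## 5 Lower bound

We first show that, after a change of equations, (1) is no stronger than (2). Then we construct quadratically many hidden loops.

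### 5.1 Preconditioning on the whole domain

The preconditioning of [JC07, Section 2.3] makes the gradients orthogonal along $C$. We make them almost orthogonal everywhere by adding a fast oscillation in the direction of $\nabla f+\nabla g$ or $\nabla f-\nabla g$. The use of such oscillations is the idea of convex integration [Gro86]. The phase is chosen here so that the curve does not move.

**Theorem 4** *Let $F$ be smooth near $\Omega$ and satisfy (2), and let $k>0$. There is a smooth $2\times2$ matrix function $W$ with $\det W>0$ on $\Omega$, such that $(\tilde f,\tilde g)^\top=W(f,g)^\top$ satisfies*

$$\|\nabla\tilde f\|>\sigma/2,\qquad\|\nabla\tilde g\|>\sigma/2,\qquad|\nabla\tilde f\cdot\nabla\tilde g|<k\qquad\text{on }\Omega, \tag{8}$$

*and $W=I$ wherever $|\nabla f\cdot\nabla g|\le k/4$. If the last requirement is dropped, $W$ can be chosen polynomial.*

*Proof* Let $d=\nabla f\cdot\nabla g$. We first work on the set where $d>0$. Put $u=(f+g)/2$ and write

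$$\nabla f=\mathbf w+a\nabla u,\qquad\nabla g=-\mathbf w+b\nabla u,\qquad\mathbf w\perp\nabla u,\quad a+b=2 .$$

Since $\mathbf w=\frac b2\nabla f-\frac a2\nabla g$, (2) gives $\|\mathbf w\|\ge\sigma/\sqrt2$. From $ab\|\nabla u\|^2=d+\|\mathbf w\|^2>0$ we get $a,b>0$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,k/4]$ and $\chi=1$ on $[k/2,\infty)$. The functions

$$\rho=1-\frac{\chi(d)^2\,d}{d+\|\mathbf w\|^2}\in(0,1],\qquad\mu=\chi(d)\sqrt{\frac{(1+\rho)\,d}{d+\|\mathbf w\|^2}}\in[0,1)$$

are smooth, and $\rho^2+\mu^2=1$. Hence both $1+\mu\cos\theta$ and $\rho/(1+\mu\cos\theta)$ have mean value 1 over a period. For a large frequency $\nu$, define

$$\tilde f=f+\frac{a\mu}\nu\sin(\nu u),\qquad\tilde g=g+\frac b\nu\int_0^{\nu u}\Big(\frac\rho{1+\mu\cos\theta}-1\Big)d\theta. \tag{9}$$

The integral is periodic in its upper limit. Therefore, uniformly,

$$\nabla\tilde f=\mathbf w+a(1+\mu\cos\nu u)\nabla u+O(1/\nu),\qquad\nabla\tilde g=-\mathbf w+\frac{b\rho}{1+\mu\cos\nu u}\nabla u+O(1/\nu).$$

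The two leading terms have length at least $\|\mathbf w\|\ge\sigma/\sqrt2$. Their inner product is

$$\rho\,(d+\|\mathbf w\|^2)-\|\mathbf w\|^2=(1-\chi(d)^2)\,d\in[0,k/2].$$

This gives (8) for large $\nu$.

We can write (9) as $\tilde f=f+\alpha u$ and $\tilde g=g+\beta u$, with the smooth functions

$$\alpha=a\mu\int_0^1\cos(\nu ut)\,dt>-a,\qquad\beta=b\int_0^1\Big(\frac\rho{1+\mu\cos(\nu ut)}-1\Big)dt>-b .$$

The corresponding matrix $W$ has determinant $1+(\alpha+\beta)/2>0$, and it equals $I$ where $d\le k/4$.

On the set where $d<0$, we apply the same construction to $(f,-g)$ and then restore the sign of the second component. Both matrices equal $I$ for $|d|\le k/4$, so they combine to a smooth $W$. Finally, the inequalities (8) and $\det W>0$ are strict, so they survive a sufficiently good $C^1$ approximation of $W$ by polynomials. $\square$

**Corollary 1** *Let $\gamma$ be any circle in $\Omega^\circ$, and let $\eta\in(0,1)$. There are polynomials which pass the test on $\Omega$ with $k\le\eta c^2$, such that $C\cap\Omega$ consists of $\gamma$ and the chord of $\Omega$ on the axis of $\gamma$.*

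*Proof* After a similarity, $\gamma$ is the unit circle in the plane $z=0$. With $s=x^2+y^2$, consider the pair of cubics

$$F=(x+iy)\,H,\qquad H=s-1+(1+i)z .$$

Its zero set consists of $\gamma$ and the $z$-axis. The Jacobian has rank 2 on the axis, where $H\ne0$, and on $\gamma$, since $H_s=1$ and $H_z=1+i$.

Where $F\neq0$, the derivative of $F$ under rotation about the axis is $iF$. The rank can thus drop only at critical points of $|F|^2=s\big((s-1+z)^2+z^2\big)$. These satisfy $z=(1-s)/2$ and $(s-1)(3s-1)=0$, hence $s=z=1/3$. So the gradients are independent for $z<1/3$.

Replacing $z$ by a small positive multiple of $z$ preserves the zero set and gives (2) on $\Omega$. Now apply Theorem 4 with $k=\eta\sigma^2/4$. $\square$

In this situation the only branch is a line segment, which is parameterized exactly, with $M=0$. Nevertheless its two-sided Hausdorff distance from $C\cap\Omega$ is the radius of $\gamma$.

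### 5.2 Inserting a link at the boundary

We call a non-empty smooth link $L\subset\mathbb R^3$ *odd* if each component has an odd linking number with the union of the others. The Hopf link is an example. By [HP12, Section 3.6.2], a link is the zero set of a smooth map $\mathbb R^3\to\mathbb R^2$ which has rank 2 everywhere if and only if it is odd.

Let $E=e^{z+ix}$. Its two components have orthogonal gradients of length $e^z$, and no common zero.

**Lemma 4** *Let $L$ be odd. There is a $c_0>0$ such that for each $k>0$ there is a smooth $G:\mathbb R^3\to\mathbb C$, with support in the open unit ball, with the following properties. On the half-space $z\ge0$, the gradients of the components of $E+G$ have length at least $c_0$, and their inner product has modulus at most $k$. The zero set of $E+G$ in this half-space is a link of the same type as $L$, and it lies in $\{\|\mathbf p\|<1,\ z>0\}$.*

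*Proof* Let $\Phi:\mathbb R^3\to\mathbb C$ be smooth, of rank 2 everywhere, with zero set $L$. Choose a closed ball $K\supset L$ and a point $\mathbf p_0\notin K$. After multiplying $\Phi$ by a complex constant, we have $\Phi(\mathbf p_0)=1=E(\mathbf 0)$.

By the rank theorem there is an orientation-preserving embedding $\iota$, defined near a closed ball $K_r$ of radius $r<1$ about the origin, such that $\Phi\circ\iota=E$ and $\iota(K_r)\cap K=\emptyset$. Let $V=\{\|\mathbf p\|<r,\ z>0\}$, and let $\Sigma$ be the hemisphere $\{\|\mathbf p\|=r,\ z\ge0\}$.

The complement of the embedded disc $\iota(\Sigma)$ is open and connected, and it contains both $K$ and $\iota(V)$. By shrinking $K$ and moving it along a path in this complement, we obtain a compactly supported diffeomorphism $\Psi$ of $\mathbb R^3$ which is the identity near $\iota(\Sigma)$ and satisfies $\Psi(K)\subset\iota(V)$. The map

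$$F_0=\Phi\circ\Psi^{-1}\circ\iota$$

satisfies (2) on $K_r$ with some $\sigma>0$, and it agrees with $E$ near $\Sigma$. Its zero set is $\iota^{-1}(\Psi(L))\subset V$, which is a link of the same type as $L$.

Let $c_0=\min\{1,\sigma/2\}$, and apply Theorem 4 to $F_0$ on $K_r$. The resulting map $WF_0$ has the same zero set. It still agrees with $E$ near $\Sigma$, since the gradients were already orthogonal there. We define $G$ on $K_r$ as $WF_0-E$ times a smooth function of $z$ which is 1 for $z\ge0$ and 0 for $z\le-\delta$. For small $\delta>0$ this product vanishes near $\partial K_r$, and we extend it by zero. $\square$

### 5.3 Quadratically many loops

We need Jackson's theorem on simultaneous approximation in the following form [BBL02]. If $\phi\in C^2(\mathbb R^3)$ is supported in a fixed ball, then for each $n\ge1$ there is a polynomial $q$ of degree at most $n$ such that, on this ball,

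$$|\phi-q|\le\frac{C_0}{n^2}\sup\|\nabla^2\phi\|,\qquad\|\nabla(\phi-q)\|\le\frac{C_0}{n}\sup\|\nabla^2\phi\| . \tag{10}$$

The constant $C_0$ depends only on the ball.

**Theorem 5** *Let $\Omega$ be a convex polytope, $\eta\in(0,1)$, and $L$ an odd link. There is a $\kappa>0$ such that, for all sufficiently large $m$, there are polynomials $f,g$ of degree at most $m$ with the following properties.*

1. *They pass the test on $\Omega$ with $k\le\eta c^2$.*
2. *The curve $C$ does not meet $\partial\Omega$.*
3. *The set $C\cap\Omega$ consists of at least $\kappa m^2$ links of the same type as $L$, which lie in disjoint balls.*

*Proof* We choose coordinates such that $\Omega\subset\{z\ge0\}$ and the origin is a relatively interior point of a facet. The assertions are invariant under scaling, so we work on $N\Omega$, where $N$ is a large integer. The implied constants may depend on $\Omega,\eta,L$, but not on $N$ or on the number $\delta\in(0,1)$ used below.

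*A smooth model.* Take $c_0$ and $G$ from Lemma 4, with $k=\eta c_0^2/8$. Let $\mathcal A$ be the set of points $\mathbf a\in(2\pi\mathbb Z)^2\times\{0\}$ such that the upper half of the closed unit ball about $\mathbf a$ lies in $N\Omega$. For large $N$, it has at least $\kappa_0N^2$ elements, with a fixed $\kappa_0>0$. Put

$$G_N(\mathbf p)=\sum_{\mathbf a\in\mathcal A}G(\mathbf p-\mathbf a),\qquad F_N=E+G_N .$$

The summands have disjoint supports, and $E$ is invariant under the translations by $\mathbf a$. Hence the gradient bounds of Lemma 4 hold for $F_N$ on $N\Omega$. The zero set consists of one copy of $L$ in each of the open half-balls. Outside the half-balls we have $|F_N|\ge1$. Moreover,

$$\|\nabla F_N\|=O(e^z)\quad\text{on }N\Omega. \tag{11}$$

*Polynomial approximation.* In view of (11), the error has to decay like $e^{-z}$ if the inner product of the gradients is to stay small. We therefore approximate $e^zG_N$ rather than $G_N$.

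The function $e^zG_N$ and its derivatives up to order 2 are bounded independently of $N$. We apply (10) to the real and imaginary parts of $\phi(\mathbf p)=(e^zG_N)(N\mathbf p)$. They are supported in a fixed ball containing $\Omega$, and their second derivatives are $O(N^2)$. After scaling back, we obtain a polynomial $T$ of degree $O(N/\delta)$ with

$$|T-e^zG_N|+\|\nabla(T-e^zG_N)\|\le\delta\quad\text{on }N\Omega .$$

In particular, $T$ and $\nabla T$ are $O(1)$ there.

Let $r_N=N\max_{\mathbf p\in\Omega}\|\mathbf p\|$, and let $\exp_n$ be the Taylor polynomial of the exponential function of degree $n=\lceil e^2r_N\rceil$. On the complex disc of radius $r_N$, the errors of $\exp_n$ and of its derivative are at most

$$e^{r_N}\frac{r_N^n}{n!}\le e^{r_N}\Big(\frac{e\,r_N}n\Big)^n\le e^{-6r_N}.$$

For large $N$ this is at most $\delta e^{-z}$ on $N\Omega$. Consequently the polynomial

$$F=f+ig=\exp_n(z+ix)+\exp_n(-z)\,T$$

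has degree $O(N/\delta)$ and satisfies

$$|F-F_N|+\|\nabla(F-F_N)\|=O(\delta e^{-z})\quad\text{on }N\Omega. \tag{12}$$

*Verification.* By (11) and (12),

$$\|\nabla f\|,\ \|\nabla g\|\ge c_0-O(\delta),\qquad|\nabla f\cdot\nabla g|\le\eta c_0^2/8+O(\delta).$$

For small $\delta$, the test holds with $c=c_0/2$ and $k=\eta c^2$, and $F$ has no zeros in $N\Omega$ outside the half-balls.

On each closed half-ball, $F_N$ is a translate of one fixed map, whose zero set is regular and lies in the interior. By (12), the zero set of $F$ in this half-ball is an isotopic link in the interior, provided that $\delta$ is below a threshold which does not depend on $N$.

We fix such a $\delta$. The degree is then at most $C_1N$ for a constant $C_1$, and the choice $N=\lfloor m/C_1\rfloor$ proves the theorem. $\square$

Combining Theorems 2 and 5, we obtain the exact order.

**Corollary 2** *Fix a convex polytope $\Omega$ and $\eta\in(0,1)$. Among the pairs of polynomials of degree at most $m$ which pass the test on $\Omega$ with $k\le\eta c^2$, the largest number of hidden loops is $\Theta(m^2)$ as $m\to\infty$.*

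## 6 Conclusion

On a convex domain, the gradient test of [JC07] guarantees that every component of the intersection curve reaches the boundary if one of the surfaces has degree at most 2. From degree 3 on it does not, however small $k/c^2$ is. On a fixed polytope, the test lowers the possible number of hidden loops from the order $m^3$ to the order $m^2$, and no further. A two-sided error bound for general surfaces therefore needs additional information, such as a separate loop test.

Several questions remain open. We have not determined the optimal constant in Corollary 2, nor the smallest degree of $g$ in Theorem 3(a). We do not know whether two polynomials can have a hidden loop and pass the test with $k=0$. Finally, the circle in Corollary 1 can lie anywhere in $\Omega^\circ$, whereas the loops in Theorem 5 lie within $O(1/m)$ of a facet. It would be useful to know how many hidden loops the test allows at a fixed distance from the boundary.
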